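# Global Approximation of the $H_\infty$ Norm and $H_\infty$ Model Reduction via Extreme Eigenvalues of Rank-One Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Guglielmi, Gürbüzbalaban, and Overton [*SIAM J. Matrix Anal. Appl.*, 34 (2013), pp. 709–737] estimates the $H_\infty$ norm of a large linear system from rightmost eigenvalues and eigenvectors of rank-one perturbations of the system matrix. It guarantees only a lower bound. We show that the same operation, carried out exactly, suffices to approximate the entire transfer matrix. Given any stable system and a tolerance $\delta$, our randomized algorithm returns, with prescribed probability, a stable model within $\delta$ in the $H_\infty$ norm, and hence the norm itself to within $\delta$. The order of the model and the number of eigenvalue problems are at most $r+1$ times a polylogarithmic factor. Here $r$ counts the Hankel singular values above $\delta/\sqrt m$, up to a polylogarithmic factor in this threshold, and $m$ is the number of outputs. The result holds in continuous and discrete time. We also prove two lower bounds for algorithms with black-box access to the system matrix. Linear dependence on $r$ is necessary when the numbers of inputs and outputs are unrestricted. Moreover, on a class of single-input, single-output systems of order $n$ for which polylogarithmically many eigenvalue problems suffice, every method based on matrix-vector products and shifted linear solves needs $\Omega(n/\log^4 n)$ of these operations.

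**Key words.** $H_\infty$ norm, spectral value sets, Hankel singular values, model reduction, ADI iteration, subharmonic functions, query complexity

**AMS subject classifications.** 93B40, 65F15, 93B11, 65Y20, 31A05

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$, and $D\in\mathbb C^{m\times p}$ define the linear system

$$\dot x=Ax+Bu,\qquad y=Cx+Du, \tag{1.1}$$

with transfer matrix $G(s)=C(sI-A)^{-1}B+D$. We assume that $A$ is stable, so that its spectral abscissa $\alpha(A)$ is negative. The $H_\infty$ norm is $\|G\|_\infty=\sup_{\omega\in\mathbb R}\|G(\mathbf i\omega)\|$.

The Boyd–Balakrishnan–Bruinsma–Steinbuch (BBBS) algorithm [7, 10] finds this supremum globally, at a cost of order $n^3$ per iteration. For large sparse systems, Guglielmi, Gürbüzbalaban, and Overton [17], extending [18], proposed an iteration over spectral value sets. Its only expensive operation is to find a rightmost eigenvalue of a rank-one perturbation of $A$, with right and left eigenvectors. We call this operation an *eigenvalue computation*. Their experiments suggest that few eigenvalue computations are usually enough, but they also contain examples in which the highest peak of $\|G(\mathbf i\omega)\|$ is missed. This raises the question of how many eigenvalue computations are needed to find the norm globally and to high accuracy.

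We answer the question in terms of the Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $G$. Fix a tolerance $\delta>0$, a failure probability $0<\eta\le1/2$, and a number $\kappa\ge\operatorname{Re}\operatorname{tr}A/\alpha(A)$. Note that $\kappa\ge n$. Put

$$L=\lceil\log_2(64p\kappa^2)\rceil,\qquad \ell=\log\frac{2\kappa mp}{\eta}+\log\Big(1+\frac{\sigma_1}{\delta}\Big), \tag{1.2}$$

$$r=\#\Big\{i:\ \sigma_i>\frac{\delta}{10^4\sqrt{mL^3}}\Big\}. \tag{1.3}$$

Theorem 4.1 states that, with probability at least $1-\eta$, a total of $O((r+1)\ell^7)$ eigenvalue computations produces a stable model $\widehat G$ of order $O(r\ell^4)$ with $\|G-\widehat G\|_\infty\le\delta$. The BBBS algorithm applied to $\widehat G$ then gives two-sided bounds on $\|G\|_\infty$.

The algorithm does not need to know $r$ or $\sigma_1$. It requires no simplicity, controllability, observability, or dissipativity assumption, and the bounds are independent of the nonnormality of $A$. When the Hankel singular values decay at a fixed geometric rate, the whole count is polylogarithmic. Throughout, arithmetic is exact, and we count eigenvalue computations without bounding the work inside them.

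Two ideas are involved. First, an unstable eigenvalue of a rank-one perturbation, together with its eigenvector, is exactly the data for one step of the low-rank alternating direction implicit (ADI) iteration. This step splits a first-order term off $G$ and leaves a remainder with the same matrix $A$. Second, the spectral abscissa is a subharmonic function of the perturbation. This forces a random perturbation of suitable size to yield, fairly often, a step that removes a substantial part of the remainder.

Section 2 develops the deflation step and section 3 analyzes random perturbations. Section 4 contains the algorithm, the main theorem, and its discrete-time version. Section 5 proves the lower bounds. Section 6 discusses limitations and related work.

## 2. Rank-one perturbations and deflation.

We write $\|\cdot\|$ for the 2-norm and $\preceq$ for the semidefinite order. The Gramians $P,Q\succeq0$ are the unique solutions of

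$$AP+PA^*+BB^*=0,\qquad A^*Q+QA+C^*C=0.$$

The numbers $\sigma_1^2\ge\dots\ge\sigma_n^2$ are the eigenvalues of $Q^{1/2}PQ^{1/2}$, and we set $\sigma_i=0$ for $i>n$. We use the following standard facts [8, 16], which also hold in discrete time. The $\sigma_i$ are the singular values of the Hankel operator of $G$. This operator depends linearly on $G$ and does not depend on $D$ or on the realization. Furthermore,

$$\sigma_1\le\|G\|_\infty,\qquad \|G-D\|_\infty\le2n\sigma_1. \tag{2.1}$$

The first lemma is the part of [17, Theorem 2.9 and (2.18)] that we need.

**Lemma 2.1.** *Let $b,c\in\mathbb C^n$, $w\ne0$, and $g(s)=c^*(sI-A)^{-1}b$. A point $\lambda$ with $\operatorname{Re}\lambda>0$ is an eigenvalue of $A+w^{-1}bc^*$ if and only if $g(\lambda)=w$. Its right and left eigenvectors can then be scaled so that $c^*x=y^*b=w$, and with this scaling*

$$x=(\lambda I-A)^{-1}b,\qquad y=(\lambda I-A)^{-*}c,\qquad y^*x=-g'(\lambda). \tag{2.2}$$

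*Proof.* The eigenvalue equation is $(\lambda I-A)x=w^{-1}(c^*x)b$. Since $\lambda I-A$ is invertible, $c^*x\ne0$. Scaling gives the formula for $x$ and shows that $g(\lambda)=w$. Conversely, if $g(\lambda)=w$, that formula defines an eigenvector. The argument for $y$ is the same, and $y^*x=c^*(\lambda I-A)^{-2}b$. ∎

We now modify the input matrix. Let $B_0=B$. Given $B_k$, a unit vector $u_k\in\mathbb C^p$, and a point $\lambda_k$ with $\beta_k=2\operatorname{Re}\lambda_k>0$, a *deflation step* is

$$x_k=(\lambda_kI-A)^{-1}B_ku_k,\qquad B_{k+1}=B_k-\beta_kx_ku_k^*. \tag{2.3}$$

Let $R_k(s)=C(sI-A)^{-1}B_k$ be the *remainder*, and let $P_k$ be the controllability Gramian of $(A,B_k)$.

**Lemma 2.2.** *We have*

$$P_{k+1}=P_k-\beta_kx_kx_k^*\succeq0, \tag{2.4}$$

$$R_k(s)=\frac{\beta_kCx_ku_k^*}{s+\bar\lambda_k}+R_{k+1}(s)\Theta_k(s),\qquad \Theta_k(s)=I-\frac{\beta_ku_ku_k^*}{s+\bar\lambda_k}, \tag{2.5}$$

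*and $\Theta_k$ is unitary on the imaginary axis.*

*Proof.* Omit the subscript on $x,u,\lambda,\beta$. Since $Ax=\lambda x-B_ku$,

$$B_{k+1}B_{k+1}^*-B_kB_k^*=\beta(\beta xx^*-B_kux^*-xu^*B_k^*)=\beta(Axx^*+xx^*A^*).$$

Uniqueness of the Gramian gives (2.4). With $\psi(s)=C(sI-A)^{-1}x$, we have

$$R_k(s)u=Cx-(s-\lambda)\psi(s),\qquad R_{k+1}(s)u=Cx-(s+\bar\lambda)\psi(s).$$

Eliminating $\psi$ proves (2.5) applied to $u$. On $u^\perp$ the two remainders agree and $\Theta_k$ is the identity. Finally, $\Theta_k(s)u=\frac{s-\lambda}{s+\bar\lambda}u$, and this scalar factor is unimodular on the axis. ∎

**Corollary 2.3.** *The function*

$$\widehat G_k(s)=D+\sum_{i=0}^{k-1}\frac{\beta_iCx_iu_i^*}{s+\bar\lambda_i}\,\Theta_{i-1}(s)\cdots\Theta_0(s)$$

*has a stable realization of order $k$, and $\|G-\widehat G_k\|_\infty=\|R_k\|_\infty$.*

*Proof.* Iterating (2.5) gives $G-\widehat G_k=R_k\Theta_{k-1}\cdots\Theta_0$, which proves the norm identity. Let $\widehat A$ be lower triangular, with $\widehat A_{ii}=-\bar\lambda_i$ and $\widehat A_{ij}=-\beta_ju_i^*u_j$ for $j<i$. Let $\widehat B$ have rows $u_i^*$ and let $\widehat C$ have columns $\beta_iCx_i$. Forward substitution shows that $(\widehat A,\widehat B,\widehat C,D)$ realizes $\widehat G_k$. ∎

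*Remark 2.4.* These identities are known. Step (2.3) is a tangential form of the low-rank ADI iteration [19], written in terms of residual factors [4, 28]. The all-pass error factorization is studied in [21, 28]. What is new here is the choice of $\lambda_k$ and $u_k$, and the resulting bound on the number of steps.

To measure progress, fix $\tau>0$ and set $H_k=Q^{1/2}P_kQ^{1/2}$. Let $\Pi$ be the orthogonal projector onto the eigenvectors of $H_0$ belonging to its $r$ largest eigenvalues. Define

$$\Phi_k=\log\det(I+\tau^{-2}\Pi H_k\Pi).$$

Then

$$0\le\Phi_k\le\Phi_0\le r\log(1+\sigma_1^2/\tau^2). \tag{2.6}$$

**Lemma 2.5.** *Let $v\in\mathbb C^m$ be a unit vector and $y=(\lambda_kI-A)^{-*}C^*v$. If $\beta_k|y^*x_k|\ge\sigma_{r+1}$, then*

$$\Phi_k-\Phi_{k+1}\ge\frac{(\beta_k|y^*x_k|-\sigma_{r+1})^2}{\tau^2+(\|v^*R_k\|_\infty+\sigma_{r+1})^2}.$$

*Proof.* Put $a=\sqrt{\beta_k}\,Q^{1/2}x_k$ and $S=\tau^2I+\Pi H_k\Pi$. By (2.4), $H_{k+1}=H_k-aa^*$. The determinant lemma and the Cauchy–Schwarz inequality give, for every $z\ne0$,

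$$\Phi_k-\Phi_{k+1}=-\log(1-a^*\Pi S^{-1}\Pi a)\ge\frac{|z^*\Pi a|^2}{\tau^2\|z\|^2+\|H_k^{1/2}\Pi z\|^2}. \tag{2.7}$$

We may assume $y\neq0$. Let $Q_v$ be the observability Gramian of $(A,v^*C)$. Applying (2.4) to $(A^*,C^*v)$ with shift $\bar\lambda_k$ gives $\beta_kyy^*\preceq Q_v\preceq Q$. Hence $\sqrt{\beta_k}\,y=Q^{1/2}z$ for some $z$ with $0<\|z\|\le1$. For this vector, $z^*a=\beta_ky^*x_k$ and

$$\|H_k^{1/2}z\|^2=\beta_ky^*P_ky\le\|P_k^{1/2}Q_vP_k^{1/2}\|\le\|v^*R_k\|_\infty^2.$$

The last inequality is (2.1) for $v^*R_k$. Since $aa^*\preceq H_k\preceq H_0$, both $\|(I-\Pi)a\|$ and $\|H_k^{1/2}(I-\Pi)\|$ are at most $\sigma_{r+1}$. The result follows by applying the triangle inequality to the numerator and denominator of (2.7). ∎

Thus we need an unstable eigenvalue for which $2\operatorname{Re}\lambda\,|y^*x|$ is not much smaller than $\|v^*R_k\|_\infty$.

## 3. Random probes of a spectral value set.

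**Definition 3.1.** *A* probe *of $(b,c)$ at level $t>0$ draws $w$ uniformly, with respect to area, from the annulus $t\le|w|\le2t$. It then computes a rightmost eigenvalue $\lambda$ of $A+w^{-1}bc^*$. The probe is a* hit *if $\operatorname{Re}\lambda>0$. In that case the eigenvectors are scaled as in Lemma 2.1, and the* pivot *of the hit is $2\operatorname{Re}\lambda\,|y^*x|$.*

Ties between rightmost eigenvalues may be broken arbitrarily.

### 3.1. Finding a large pivot.

We first locate the range of real parts over which a scalar transfer function decays.

**Lemma 3.2.** *Let $g(s)=c^*(sI-A)^{-1}b$ have norm $M=\|g\|_\infty>0$, and put $\Omega=-\operatorname{Re}\operatorname{tr}A$.*

1. *If $\operatorname{Re}s>0$, then $|g(s)|\le M(\Omega/\operatorname{Re}s)^{1/2}$.*
2. *There is a point $s$ with $\operatorname{Re}s=|\alpha(A)|/(4n)$ and $|g(s)|>M/2$.*

*Proof.* Take a minimal realization $(A_1,b_1,c_1^*)$ of $g$ with controllability Gramian $I$. Its eigenvalues are among those of $A$, counting multiplicity. Taking the trace of the Lyapunov equation gives $\|b_1\|^2\le2\Omega$. By (2.1), its observability Gramian satisfies $Q_1\preceq M^2I$. For $y=(sI-A_1)^{-*}c_1$, the dual form of (2.4) gives $2\operatorname{Re}s\,yy^*\preceq Q_1$. Since $g(s)=y^*b_1$, the first claim follows.

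For the second, put $\xi=|\alpha(A)|/(4n)$, and let $M_\xi$ be the maximum of $|g|$ on the line $\operatorname{Re}s=\xi$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$ and $\mu_j'=2\xi-\bar\mu_j$ their reflections in this line. The function $g(s)\prod_j(s-\mu_j)/(s-\mu_j')$ is analytic for $\operatorname{Re}s\le\xi$, vanishes at infinity, and has modulus $|g|$ on the line. By the maximum principle,

$$|g(\mathbf i\omega)|\le M_\xi\prod_{j=1}^n\frac{|\mathbf i\omega-\mu_j'|}{|\mathbf i\omega-\mu_j|}\le M_\xi\Big(1+\frac1{2n}\Big)^n\le\sqrt e\,M_\xi .$$

Hence $M_\xi>M/2$. ∎

The next result is the central estimate. It uses the fact that the computed eigenvalue is rightmost, and not just that it is unstable.

**Theorem 3.3.** *Let $g(s)=c^*(sI-A)^{-1}b$ satisfy $\|g\|_\infty\ge4t$. With probability at least $1/(1152L)$, a probe of $(b,c)$ at level $t$ is a hit with pivot at least $t/(136L)$.*

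*Proof.* Define

$$f(w)=\max\{0,\alpha(A+w^{-1}bc^*)\},\qquad h(\varrho)=\max_{|w|=\varrho}f(w).$$

The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [27]. Applying this to $\exp(A+w^{-1}bc^*)$ shows that the continuous function $f$ is subharmonic on $\mathbb C\setminus\{0\}$. It vanishes for large $|w|$, so $h$ is nonincreasing by the maximum principle. In the terminology of [17], $h(1/\varepsilon)$ is the positive part of the $\varepsilon$-spectral value set abscissa of $g$.

We first bound $h(t)/h(2t)$. Put $\xi=h(2t)$. Moving to the right from the point in Lemma 3.2(2), we reach a point where $|g|=2t$. Thus $\xi\ge|\alpha(A)|/(4n)$ by Lemma 2.1. In the half-plane $\operatorname{Re}s>\xi$, the function $|g|$ omits the value $2t$ and tends to zero at infinity, so it is less than $2t$. Lemma 3.2(1), applied with $A-\xi I$ in place of $A$, gives

$$|g(s)|\le2t\Big(\frac{\Omega+n\xi}{\operatorname{Re}s-\xi}\Big)^{1/2}\qquad(\operatorname{Re}s>\xi).$$

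Consequently $h(t)\le\xi+4(\Omega+n\xi)$, and

$$\frac{h(t)}{h(2t)}\le1+4n+16n\kappa\le21\kappa^2\le2^L. \tag{3.1}$$

Divide the annulus into $2L$ rings of width $4d$, where $d=t/(8L)$. By (3.1), there are at least $L$ rings across which $h$ changes by a factor of at most two. Fix such a ring, and let $H>0$ be the value of $h$ at its inner radius. Its middle circle contains a point $w_0$ with $f(w_0)\ge H/2$, and $0\le f\le H$ on the disk $|w-w_0|\le2d$.

Let $\Delta$ be the disk $|w-w_0|<d$. By subharmonicity, the mean of $f$ over $\Delta$ is at least $H/2$. Therefore

$$f\ge H/4\quad\text{on at least one third of }\Delta. \tag{3.2}$$

Next we identify the pivot. Near any point where $f>0$, other than the finitely many critical values of $g$, the function $f$ is the maximum of the real parts of finitely many local inverses of $g$. It is therefore locally Lipschitz there. Wherever it is differentiable, its gradient equals that of every branch attaining the maximum. Thus, for almost every $w$ with $f(w)>0$ and every rightmost eigenvalue $\lambda$, we have $|\nabla f(w)|=1/|g'(\lambda)|$. By (2.2),

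$$2\operatorname{Re}\lambda\,|y^*x|=\frac{2f(w)}{|\nabla f(w)|}. \tag{3.3}$$

Finally, we use Caccioppoli's inequality

$$\int_{\{f>0\}}\chi^2|\nabla f|^2\le4\int f^2|\nabla\chi|^2$$

for Lipschitz $\chi$ with compact support in $\mathbb C\setminus\{0\}$. For smooth $f$ it follows by integrating $\chi^2f\,\nabla^2f\ge0$ by parts. In our case it follows by mollification and Fatou's lemma.

Take $\chi=1$ on $\Delta$, decreasing linearly to zero at distance $2d$ from $w_0$. The right-hand side is then at most $12\pi H^2$. Hence the set where $f>0$ and $|\nabla f|^2>72H^2/d^2$ occupies at most one sixth of $\Delta$. By (3.2) and (3.3), at least one sixth of $\Delta$ consists of hits with pivot at least

$$\frac{d}{2\sqrt{72}}\ge\frac{t}{136L}.$$

Disks from different rings are disjoint, so the probability of such a hit is at least $L(\pi d^2/6)/(3\pi t^2)=1/(1152L)$. ∎

### 3.2. Finding an input direction.

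Deflating along a random input direction would lose a factor $p$ in Lemma 2.5. We avoid this loss with the update $u=B_k^*y/\|B_k^*y\|$ from [17, section 3], taking $y$ from a random probe.

A *Gaussian probe* of $(B_k,c)$ at level $t$ is a probe of $(B_kz,c)$ at level $t$, where $z\in\mathbb C^p$ is a fresh standard complex Gaussian vector with $\mathbb E zz^*=I$. Its hit is *strong* if $\|B_k^*y\|\ge t/(2\sqrt L)$.

**Lemma 3.4.** *Let $F(s)=c^*(sI-A)^{-1}B_k$. If $\|F\|_\infty\ge4t$, a Gaussian probe at level $t$ is a strong hit with probability at least $1/(4000L)$.*

*Proof.* Let $\|F\|_\infty$ be attained at $s_*$. The variable $|F(s_*)z|^2/\|F\|_\infty^2$ is exponential with mean one, so $\|Fz\|_\infty\ge4t$ with probability at least $1/e$. By Theorem 3.3, a hit has probability at least $1/(1152eL)$.

At a hit, $y^*B_k=F(\lambda)$. Put $a=t/(2\sqrt L)$ and

$$U=\{s:\operatorname{Re}s>0,\ \|F(s)\|<a\}.$$

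A hit that is not strong requires $w=F(\lambda)z$ for some $\lambda\in U$. By the area formula, its probability is at most

$$\frac1{3\pi t^2}\int_U\mathbb E\Big[|F'(s)z|^2\,\mathbf 1_{\{|F(s)z|\ge t\}}\Big]\le\frac{\sqrt2\,e^{-2L}}{3\pi t^2}\int_U\|F'(s)\|^2 .$$

Here the integrals are with respect to area. We used the Cauchy–Schwarz inequality, the identity $\mathbb E|F'z|^4=2\|F'\|^4$, and the bound $\mathbb P(|Fz|\ge t)\le e^{-4L}$ on $U$.

Each entry of $F$ is a rational function of degree at most $n$ that maps $U$ into the disk of radius $a$. Hence the last integral is at most $pn\pi a^2$. Since $pn\le2^L/64$ and $L\ge6$, the probability of a hit that is not strong is at most

$$\frac{\sqrt2\,pn\,e^{-2L}}{12L}\le\frac{10^{-6}}{L}.$$

Subtracting this from $1/(1152eL)$ proves the lemma. ∎

## 4. Approximating the $H_\infty$ norm.

### 4.1. The continuous-time case.

The algorithm runs independent probes in *batches*, numbered consecutively over the whole run. The $j$th batch contains $T_j$ probes. The parameters are

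$$\tau=\frac{\delta}{4\sqrt m},\qquad T_j=\Big\lceil4000L\log\frac{4j^2}{\eta}\Big\rceil,\qquad J_k=\Big\lceil3\log\frac{4(k+1)^2}{\eta}\Big\rceil .$$

**Algorithm DHC$(\delta,\eta,\kappa)$** (deflation for the $H_\infty$ norm, continuous time). Set $B_0=B$. For $k=0,1,2,\dots$:

1. Repeat the following at most $J_k$ times. Draw $v$ uniformly from the unit sphere of $\mathbb C^m$, set $c=C^*v$, and run a batch of Gaussian probes of $(B_k,c)$ at level $\tau$. Go to step 2 as soon as a batch contains a strong hit. If none of the $J_k$ batches does, return $\widehat G=\widehat G_k$.
2. Keeping $v$ fixed, run batches of Gaussian probes at levels $2\tau,4\tau,\dots$ until one contains no strong hit. Let $t\ge\tau$ be the last level with a strong hit, and let $y$ be the left eigenvector of such a hit. Set $u_k=B_k^*y/\|B_k^*y\|$.
3. Run a batch of probes of $(B_ku_k,c)$ at level $t/(8\sqrt L)$. If there is no hit, report failure. Otherwise, let $\lambda_k$ and $x_k$ be the eigenvalue and right eigenvector of a hit with the largest pivot.
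4. Set $B_{k+1}=B_k-2(\operatorname{Re}\lambda_k)x_ku_k^*$.

By Lemma 2.1, step 4 is the deflation step (2.3). Every eigenvalue problem is a rank-one perturbation of the original matrix $A$, and no separate linear solve is needed.

**Theorem 4.1.** *Let $A$ be Hurwitz stable, $\delta>0$, $0<\eta\le1/2$, and $\kappa\ge\operatorname{Re}\operatorname{tr}A/\alpha(A)$. Define $L,\ell,r$ by (1.2) and (1.3). In exact arithmetic, with probability at least $1-\eta$, Algorithm DHC stops after $O((r+1)\ell^7)$ eigenvalue computations and returns a stable model $\widehat G$ of order $O(r\ell^4)$ such that*

$$\|G-\widehat G\|_\infty\le\delta.$$

*The implied constants are absolute.*

*Proof.* Call a run *regular* if it has the following three properties.

(a) Every batch of Gaussian probes at a level $t'$ with $\|v^*R_k\|_\infty\ge4t'$ contains a strong hit.

(b) Every batch in step 3 contains a hit with pivot at least $t/(1088L^{3/2})$.

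(c) There is no $k$ with $\|R_k\|_\infty>\delta$ for which step 1 draws $J_k$ vectors that all satisfy $\|v^*R_k\|_\infty<4\tau$.

We first show that a run is regular with probability at least $1-\eta$. If $\lambda$ is the eigenvalue of the strong hit used in step 2, then

$$v^*R_k(\lambda)u_k=\|B_k^*y\|\ge\frac{t}{2\sqrt L}.$$

By the maximum principle, Theorem 3.3 therefore applies to every probe in step 3. Together with Lemma 3.4, this shows that, conditionally on the past, the $j$th batch violates (a) or (b) with probability at most

$$\Big(1-\frac1{4000L}\Big)^{T_j}\le\frac{\eta}{4j^2}.$$

Now suppose that $\|R_k\|_\infty>\delta$. Let $v_*$ be a leading unit left singular vector of $R_k$ at a frequency where its norm is attained. Then $\|v^*R_k\|_\infty\ge|v^*v_*|\,\delta$. The event $|v^*v_*|^2\ge1/m$ is certain when $m=1$, and otherwise has probability $(1-1/m)^{m-1}\ge1/e$. So (c) is violated at index $k$ with probability at most $(1-1/e)^{J_k}\le\eta/(4(k+1)^2)$. Summing over $j$ and $k$ gives a total of at most $\pi^2\eta/12<\eta$.

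Consider a regular run. It does not report failure, by (b). If it returns at index $k$, then (a) and (c) imply $\|R_k\|_\infty\le\delta$. Corollary 2.3 then gives stability and the error bound.

It remains to count the steps. Whenever step 4 is reached, the batch at level $2t$ has had no strong hit. Hence $\|v^*R_k\|_\infty<8t$ by (a). Moreover, by (1.3),

$$\sigma_{r+1}\le\frac{\tau}{2500L^{3/2}}\le\frac{t}{2176L^{3/2}}.$$

Lemma 2.5 and (b) now yield

$$\Phi_k-\Phi_{k+1}\ge\frac{t^2/(2176^2L^3)}{t^2+(9t)^2}\ge\frac1{4\cdot10^8L^3}.$$

By (2.6), the number $K$ of deflation steps, which is the order of the model, satisfies

$$K\le4\cdot10^8\,L^3\,r\log(1+16m\sigma_1^2/\delta^2)=O(r\ell^4). \tag{4.1}$$

Since $P_k\preceq P$, (2.1) gives $\|R_k\|_\infty\le2n\sigma_1$. A strong hit at level $t$ therefore requires $t\le4\sqrt L\,n\sigma_1$, so step 2 uses $O(\ell)$ batches. Since $r\le n\le\kappa$, (4.1) gives $J_k=O(\ell)$ for $k\le K$. There are thus $O((K+1)\ell)$ batches in all, each with $T_j=O(\ell^2)$ probes. ∎

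**Corollary 4.2.** *On the event in Theorem 4.1, the number $\hat\gamma=\|\widehat G\|_\infty$ satisfies*

$$\hat\gamma-\delta\le\|G\|_\infty\le\hat\gamma+\delta.$$

*If $\hat\gamma$ is attained at $\hat\omega\in\mathbb R\cup\{\infty\}$, then $\|G(\mathbf i\hat\omega)\|\ge\|G\|_\infty-2\delta$. Corresponding Hankel singular values of $G$ and $\widehat G$ differ by at most $\delta$.*

*Proof.* The first two claims follow from the triangle inequality. The third follows from Weyl's inequality for the Hankel operators and (2.1). ∎

*Remark 4.3.* The last statement also shows that every stable model within $\delta$ of $G$ has order at least $\#\{i:\sigma_i>\delta\}$. The order in Theorem 4.1 therefore differs from the best possible only through the logarithmic factor and the smaller threshold in (1.3). If $\sigma_{i+1}\le\sigma_1\exp(-ai^{\theta})$ for fixed $a,\theta>0$, then $r=O(\ell^{1/\theta})$.

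### 4.2. The discrete-time case.

Now suppose that the spectral radius satisfies $\rho(A)<1$. Norms are taken over the unit circle, and the Gramians solve $P-APA^*=BB^*$ and $Q-A^*QA=C^*C$.

A probe computes an eigenvalue $\lambda$ of largest modulus. It is a hit if $|\lambda|>1$, and its pivot is $\beta|y^*x|$ with $\beta=|\lambda|^2-1$. Algorithm DHD is Algorithm DHC with these changes and with step 4 replaced by

$$B_{k+1}=B_k+\big((\bar\lambda_k-1)B_ku_k-\beta_kx_k\big)u_k^*.$$

Its model is obtained by iterating (4.2) below.

**Theorem 4.4.** *If $\rho(A)<1$ and $\kappa\ge n/(1-\rho(A))$, the conclusion of Theorem 4.1 holds for Algorithm DHD.*

*Proof.* Lemma 2.1 holds for $|\lambda|>1$. We verify the analogues of Lemma 2.2 and Theorem 3.3.

Omitting subscripts as before, we have $B_ku=(\lambda I-A)x$ and $B_{k+1}u=(I-\bar\lambda A)x$. Hence

$$B_kB_k^*-B_{k+1}B_{k+1}^*=\beta(xx^*-Axx^*A^*),$$

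which proves (2.4). Eliminating $C(sI-A)^{-1}x$ as in Lemma 2.2 gives

$$R_k(s)=\frac{\beta Cxu^*}{\bar\lambda s-1}+R_{k+1}(s)\Big(I-uu^*+\frac{\lambda-s}{1-\bar\lambda s}uu^*\Big). \tag{4.2}$$

The last factor is unitary on the circle. It and the first term are both realized by a single state with transfer function $u^*/(\bar\lambda s-1)$, whose pole $1/\bar\lambda$ is stable. Thus $k$ steps give a stable model of order $k$ with error $\|R_k\|_\infty$.

In Theorem 3.3, take $f(w)=\max\{0,\log\rho(A+w^{-1}bc^*)\}$. Let $\varrho=e^{1/(8\kappa)}$. Apply the maximum principle on $|s|\le\varrho$ to $g(s)\prod_j\varrho(s-\mu_j)/(\varrho^2-\bar\mu_js)$, where the $\mu_j$ are the eigenvalues of $A$. This gives

$$\|g\|_\infty\le\Big(1+\frac{\varrho^2-1}{1-\rho(A)}\Big)^n\max_{|s|=\varrho}|g(s)|\le\sqrt e\max_{|s|=\varrho}|g(s)|.$$

Therefore $\xi=h(2t)\ge1/(8\kappa)$. Schwarz's lemma at infinity gives $|g(s)|\le2te^\xi/|s|$ for $|s|\ge e^\xi$, so $h(t)\le\xi+\log2$. Again $h(t)/h(2t)\le2^L$.

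At almost every hit, $|\nabla f|=1/|\lambda g'(\lambda)|$. The pivot thus equals $2\sinh(f)/|\nabla f|$, which is at least $2f/|\nabla f|$. This replaces (3.3), and Theorem 3.3 follows with the same constants. The proofs of Lemmas 2.5 and 3.4 and Theorem 4.1 now apply with the exterior of the disk in place of the right half-plane. ∎

## 5. Lower bounds.

We return to continuous time. A *black-box algorithm* knows $B,C,D$, and $\kappa$, and obtains further information about $A$ only by queries. A *linear query* applies one of

$$A,\qquad A^*,\qquad (sI-A)^{-1},\qquad (sI-A)^{-*}$$

to a chosen vector, where $s$ is any point outside the spectrum. An *eigenvalue query* returns a rightmost eigenvalue of $A+bc^*$, with one right and one left eigenvector, for chosen $b$ and $c$.

Answers are exact, and the algorithm must accept any valid answer. It may be adaptive and randomized, and all other computation is free. Algorithm DHC is of this type.

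Both proofs use Pinsker's inequality in the following form: two distributions with Kullback–Leibler divergence at most $1/8$ have total variation distance at most $1/4$.

### 5.1. The dependence on $r$.

For a $d\times d$ Hermitian matrix $0\preceq W\preceq I$, let

$$A=\begin{bmatrix}-I&0\\W&-I\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&I\end{bmatrix},\qquad D=0. \tag{5.1}$$

Then $G(s)=W/(s+1)^2$ and $\|G\|_\infty=\|W\|$. We have $r\le2d$ and may take $\kappa=2d$.

**Theorem 5.1.** *Let $d\ge10$ and $\delta=10^{-5}d^{-3}$. Suppose that a black-box algorithm estimates $\|G\|_\infty$ to within $\delta$, with probability at least $3/4$, for every system (5.1). Then it needs more than $d/20$ queries in the worst case, even if both kinds of query are allowed.*

Theorem 4.1 gives $O(d\log^7d)$ queries on this class. Its dependence on $r$ is therefore optimal up to logarithmic factors.

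*Proof.* A linear query can be answered with one product by $W$. For an eigenvalue query, partition $b$ and $c$ conformally with $A$. The eigenvalues of $A+bc^*$ other than $-1$ are the solutions of

$$\frac{c^*b}{\lambda+1}+\frac{c_2^*Wb_1}{(\lambda+1)^2}=1.$$

They and their eigenvectors, given by the formulas in (2.2), are determined by $Wb_1$ and $Wc_2$. The eigenvalue $-1$ has right eigenvectors $(0,x_2)$ with $c_2^*x_2=0$ and left eigenvectors $(y_1,0)$ with $y_1^*b_1=0$, independently of $W$. It therefore suffices to rule out $q\le d/10$ products by $W$.

Let $X$ be a $d\times\nu$ standard complex Gaussian matrix, with $\nu\in\{d-1,d\}$. Put $S=XX^*$ and $W=I-S/(100d^2)$. Markov's inequality for $\operatorname{tr}S$ shows that $0\preceq W\preceq I$ with probability at least $0.99$. If $\nu=d-1$, then $\|W\|=1$ on this event.

If $\nu=d$, then $d\lambda_{\min}(S)$ is exponential with mean one [14]. Hence, with probability at least $0.98$, we have $0\preceq W\preceq(1-10\delta)I$. The probability that the algorithm's estimate exceeds $1-5\delta$ is thus at least $0.74$ for $\nu=d-1$ and at most $0.27$ for $\nu=d$.

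In an orthonormal basis beginning with the first query direction, the Bartlett decomposition gives

$$S=\begin{bmatrix}\chi&\sqrt\chi\,z^*\\\sqrt\chi\,z&zz^*+S'\end{bmatrix}.$$

Here $\chi$ is gamma distributed with shape $\nu$, the vector $z$ is standard Gaussian, and $S'$ is Wishart with parameters $(d-1,\nu-1)$. The three are independent. After revealing $\chi$ and $z$, later products reduce to products with $S'$.

By induction, $q$ adaptive products can be simulated from independent Gaussian vectors and gamma variables of shapes $\nu,\dots,\nu-q+1$. Only the gamma variables depend on $\nu$. The divergence from shape $j$ to shape $j+1$ is

$$\mathbb E\log(j/\chi)\le\log\mathbb E(j/\chi)\le\frac1{j-1}.$$

The total divergence is therefore at most $q/(d-q-1)\le1/8$. This contradicts the two probabilities above. ∎

### 5.2. Eigenvalue computations versus linear solves.

**Theorem 5.2.** *Let $n$ be even and $0<\varepsilon\le1/8$. Consider the systems of order $n$ with $m=p=1$, all eigenvalues of $A$ on the line $\operatorname{Re}s=-1$, $\|G\|_\infty\le2$, and $\sigma_3\le\varepsilon$. Suppose that a black-box algorithm using only linear queries estimates $\|G\|_\infty$ to within $1/4$, with probability at least $3/4$, for every such system. Then it needs more than*

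$$\frac{\varepsilon^2n}{512\log(5n)}$$

*queries in the worst case.*

*Proof.* Put $d=n/2$ and $\Lambda=\operatorname{diag}(-1+2dj\,\mathbf i)_{j=1}^d$. Let $\mathbf 1$ be the vector of ones, and take

$$A=\begin{bmatrix}\Lambda&0\\W&\Lambda\end{bmatrix},\qquad B=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&\mathbf 1^T\end{bmatrix},\qquad D=0.$$

Each linear query can be answered with one product by $W$ or $W^*$. We have $G=\sum_{i,j}W_{ij}f_if_j$, where $f_j(s)=1/(s-\Lambda_{jj})$. At each point of the imaginary axis, all $|f_j|$ are at most one and all but one are at most $1/d$. Hence $\sum_j|f_j|\le2$ there.

Let $Z$ be a standard complex Gaussian matrix and $a^2=\varepsilon^2/(32\log(5n))$. Under hypothesis $0$, set $W=aZ$. Under hypothesis $j\ge1$, set $W=aZ+e_je_j^*$.

With probability at least $0.99$, all $|Z_{ij}|^2$ are at most $\log(100d^2)=2\log(5n)$. On this event, the contribution of $aZ$ to $G$ has norm at most $\varepsilon$. The additional term $f_j^2$ has norm one and order two. The system thus belongs to the stated class. Its norm is at most $\varepsilon$ under hypothesis $0$ and at least $1-\varepsilon$ under hypothesis $j$. The algorithm's estimate therefore exceeds $1/2$ with probability at most $0.26$ in the first case and at least $0.74$ in the second.

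We may assume that the vectors multiplied by $W$ are orthonormal, and likewise for $W^*$. Consider a new product $Wz$. Let $E$ project onto the orthogonal complement of the vectors already multiplied by $W^*$. The new information is $EWz$. Conditionally on the past, it is Gaussian with covariance $a^2E$. Its mean is zero under hypothesis $0$ and $z_jEe_j$ under hypothesis $j$. The conditional divergence is therefore at most $|z_j|^2/a^2$. The same bound holds for products by $W^*$.

Apply the chain rule for divergence, taking expectations under hypothesis $0$. After $q$ products, the divergences from hypothesis $0$ to hypotheses $1,\dots,d$ sum to at most $q/a^2$. If

$$q\le\frac{da^2}{8}=\frac{\varepsilon^2n}{512\log(5n)},$$

one of them is at most $1/8$, a contradiction. ∎

**Corollary 5.3.** *In Theorem 5.2, take $\kappa=n$ and $\varepsilon=1/(4\cdot10^4L^{3/2})$. On this class, estimating $\|G\|_\infty$ to within $1/4$ with probability $3/4$ takes $O(\log^7n)$ eigenvalue queries, whereas an algorithm restricted to linear queries needs $\Omega(n/\log^4n)$ of them.*

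*Proof.* For $\delta=\eta=1/4$, we have $r\le2$ and $\ell=O(\log n)$. Apply Theorems 4.1 and 5.2. ∎

*Remark 5.4.* The Wishart argument in Theorem 5.1 follows ideas from [9, 25]. The divergence calculation in Theorem 5.2 is modeled on adaptive sensing bounds [3].

## 6. Open questions and future work.

### 6.1. The cost of a probe.

Theorems 4.1 and 4.4 count exact eigenvalue computations and give no bound on running time. Indeed, Corollary 5.3 implies that an eigenvalue computation cannot always be implemented with a few black-box products or solves. An analysis that allows inexact eigenpairs remains to be done.

Our constants have not been optimized, and the stated batch sizes are too large for routine use. We report no numerical experiments. The identities of section 2 hold for any batch size, but the probability guarantee requires the stated ones.

### 6.2. Few inputs and outputs.

The systems in Theorem 5.1 have $m=p=d$. We have not proved that $\Omega(r)$ eigenvalue computations are necessary for high accuracy when $m=p=1$. The best power of $\ell$ is also open.

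### 6.3. Relationship with other work.

The large-scale methods in [2, 6, 15, 20] extend or accelerate the approach of [17], or replace it by iterations based on linear solves. Their guarantees are local. The same limitation for the pseudospectral abscissa is discussed in [1]. Global methods include the accelerated level-set algorithm [5] and certified algebraic computation [23], both of which work with dense representations of the full problem. The certification approach of [24] searches for imaginary eigenvalues of a large structured pencil. The lower bounds of [26] concern a different model, with noisy input-output measurements.

Convergence bounds for ADI and rational Krylov methods are usually expressed through the spectrum or numerical range of $A$; see [13]. Rigorous $H_\infty$ bounds for the factorized error are given in [21] under strict dissipativity. Theorem 4.1 instead bounds the number of steps, for every stable system, through its Hankel singular values.

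For scalar functions, (2.5) is the step of adaptive Fourier decomposition [22]. Since it divides $g-w$ by a Blaschke factor at one of its zeros, it is also related to the phase unwinding of [11]. Determinant estimates for greedy selection, of which Lemma 2.5 is a relative, appear in reduced basis theory [12]. That theory assumes a way to find a nearly best next element. Theorem 3.3 and Lemma 3.4 supply the corresponding ingredient here, using only the eigenvalue computation of [17].
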